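# On Learning Coarse Correlated Equilibria of Multi-Player Games at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n\ge 2$ players with $m$ actions each repeatedly play an unknown general-sum game and observe noisy payoffs. Adversarial bandit algorithms find an $\varepsilon$-coarse correlated equilibrium with probability $1-\delta$ in $O(m\varepsilon^{-2}\log(nm/\delta))$ rounds. The lower bound inherited from best arm identification is $\Omega(m\varepsilon^{-2}\log(1/\delta))$.

We close this gap. The optimal number of rounds is
$$\Theta\left(\frac{m}{\varepsilon^2}\log\left(\frac n\delta\cdot\min\left\{m,\frac{\log m}{\varepsilon}\right\}\right)\right),$$
which is $\Theta(m(\log n+\log\log m))$ for small fixed $\varepsilon$ and $\delta$. The lower bound holds for centralized algorithms. The upper bound is attained by uncoupled dynamics, in which players see only their own payoffs and share neither messages nor randomness. As a consequence, we determine the minimax high-probability regret of bandit self-play for every horizon $T\ge m$.

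## 1 Introduction

A basic problem of multi-agent learning is the following. There are $n$ players, each with $m$ actions, and their payoff functions are unknown. In each round an action profile is played and every player receives a noisy payoff. The goal is to find, in few rounds, an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE). This is a distribution over profiles under which no player gains more than $\varepsilon$ by committing to a fixed action.

With one player, this is best arm identification. Sampling all actions equally and taking a union bound costs $O(m\varepsilon^{-2}\log(m/\delta))$ rounds. Median elimination removes the $\log m$ ([EMM02]), and the resulting bound $O(m\varepsilon^{-2}\log(1/\delta))$ is optimal ([MT04]).

With several players, the standard solution lets each of them run an adversarial bandit algorithm such as Exp3.P ([ACFS02]). This takes $O(m\varepsilon^{-2}\log(nm/\delta))$ rounds. The dependence on $n$ is mild because all players learn from the same rounds, but the $\log m$ from the union bound is back. To our knowledge, it has remained open whether multi-player games admit an analogue of median elimination. A better worst-case regret bound is not available, since an adaptive adversary can force the $\log m$ ([BCC26]).

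In this paper, we determine the sample complexity up to a universal constant. At fixed accuracy, the $\log m$ can be reduced to $\log\log m$ and no further. The reduction keeps both advantages of the standard solution: the dependence on $n$ is logarithmic, and the players learn without coordination.

### 1.1 Main Results

Throughout, $n,m\ge2$, $0<\varepsilon\le\frac1{32}$ and $0<\delta\le0.05$. Formal definitions are in Section 2. For $x>0$, write
$$H(x)=\log\left(\frac n\delta\cdot\min\left\{m,\frac{\log m}{x}\right\}\right).$$

**Theorem 1.** *There is a universal constant $C$ such that for every $T\ge CmH(\varepsilon)/\varepsilon^2$, there are uncoupled dynamics with the following guarantee. In every game, with probability at least $1-\delta$, every player has regret at most $\varepsilon T$ after $T$ rounds. On this event, the empirical distribution of play is an $\varepsilon$-CCE.*

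A centralized algorithm, which controls all players and sees all payoffs, can do no better.

**Theorem 2.** *There is a universal constant $c'>0$ such that every $(\varepsilon,\delta)$-PAC algorithm for finding a CCE needs a budget of at least $c'mH(\varepsilon)/\varepsilon^2$ rounds.*

Together, the two theorems give the optimal regret in self-play.

**Theorem 3.** *For every $T\ge m$, the minimax self-play regret at confidence $1-\delta$ is*
$$\Theta\left(\min\left\{T,\ \sqrt{mT\cdot H\big(\sqrt{m/T}\big)}\right\}\right).$$

Table 1 compares these results with earlier ones.

| Quantity | Previous Result | This Work |
|---|---|---|
| Rounds to find an $\varepsilon$-CCE | $O\big(\frac m{\varepsilon^2}\log\frac{nm}\delta\big)$, $\Omega\big(\frac m{\varepsilon^2}\log\frac1\delta\big)$ | $\Theta\big(\frac m{\varepsilon^2}H(\varepsilon)\big)$ |
| The same, with $\varepsilon,\delta$ fixed | $O(m\log(nm))$, $\Omega(m)$ | $\Theta(m(\log n+\log\log m))$ |
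| Self-play regret, with $n,\delta$ fixed and $T=m(\log m)^{\Theta(1)}$ | $O(\sqrt{mT\log m})$, $\Omega(\sqrt{mT})$ | $\Theta(\sqrt{mT\log\log m})$ |

*Table 1. Previous bounds follow from [ACFS02] and [MT04].*

The upper bound allows any bounded noise, including none, while the lower bound uses noisy payoffs. The rates are worst-case over games with at most $m$ actions per player. We do not determine the finer rates for prescribed unequal action counts.

### 1.2 Overview of Technique

#### 1.2.1 The upper bound

Time is divided into $R$ batches, where $R$ is polynomial in $n\log m/(\varepsilon\delta)$. In each batch, a player draws one *anchor* action and tests other actions against it.

Every action has a *balance*, which moves with its wins and losses and receives a small allowance. Up to a cap, an action is tested at a rate proportional to the square of its balance. This is a local form of the INF strategy ([AB09]), related to the updates without importance weights in [ZM24]. The allowance acts like the optimistic bias of [ACFS02, Neu15]. The anchor is sampled as in [GK95], from a distribution satisfying the Blackwell condition for a potential ([CL03]).

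With $O(mL/\varepsilon^2)$ rounds, this scheme controls the regret against any one fixed action except with probability $e^{-L}$. The difficulty is that the best action in hindsight depends on the other players, who react to the same randomness. We therefore compare the run with a *shadow run* in which a given action $a$ influences nobody. In the shadow run, we can condition on $a$ being best without biasing its noise. Only $R$ actions ever serve as a player's anchor, so influence through anchors can be counted as in sampling lemmas and stable compression ([GW01, BHMZ20]).

Influence through tests is the main obstacle. It would vanish if players took turns testing while the others played their anchors, but this would multiply the number of rounds by $n$. Our players test simultaneously, so every test of $a$ affects everybody's observations.

To hide this effect, each player keeps only counts of her test results and adds Poisson dummy counts. We prove that the $\chi^2$-divergence from the shadow run is then at most $\mathrm{poly}(R)/m$. This is small enough to be summed over all $m$ actions, so $L=O(\log R)$ suffices. Hiding data among random messages is an idea from the shuffle model of privacy ([BBGN19]), and using privacy to prevent selection bias goes back to [DFH+15].

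#### 1.2.2 The lower bound

The term $\log(n/\delta)$ comes from $n$ independent bandit problems, all of which must be solved.

For the other term, we split the actions of one player into $k$ groups, some of which hide an action that hurts her opponent. The opponent can protect herself against only a fraction of the groups, so she must locate all the dangerous ones. This costs a factor $\log k$, as in subset selection ([KTAS12]). The construction fits into the game with $k$ of order $\max\{\log m,\min\{m,1/\varepsilon\}\}$. We count the samples of each group under its null hypothesis and sum over groups, as in [MT04, CHZ24].

### 1.3 Organization of the Paper

Section 2 gives the model and the standard tools. Section 3 describes the dynamics and proves Theorem 1. Section 4 proves Theorem 2, and Section 5 derives Theorem 3.

### 1.4 Related Works

Running a bandit algorithm for each player also underlies the sample-efficient methods for general-sum Markov games ([JLWY21, SMB22]). On normal-form games, their bounds for CCE are linear in $m$ up to logarithmic factors. For two-player zero-sum games with exact payoff queries, $O(m\varepsilon^{-2}\log m)$ queries suffice ([GK95, GR16]). See [FS16] for applications to bimatrix games.

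#### 1.4.1 Comparison with [ILTW25] and [BCC26]

The work of [ILTW25] studies Tsallis-INF in zero-sum self-play. Its worst-case bound $O(\sqrt{mT})$ has no logarithm, but it concerns pseudo-regret. It therefore controls the duality gap of the *expected* average strategies, which a single run does not produce. Theorem 3 shows that no dynamics achieve this bound for realized regret.

The work of [BCC26] proves that the high-probability regret of an $m$-armed bandit learner against adaptive adversaries is $\Omega(\sqrt{mT\log(m/\delta)})$ in the worst case. Theorem 3 identifies when self-play has the same rate. For fixed $n$ and $\delta$, it does so when $T\ge m^{1+\Omega(1)}$, and it has a strictly smaller rate when $T=m^{1+o(1)}$.

## 2 Preliminaries

### 2.1 Mathematical Notations

Logarithms are natural, $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

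Let $\chi^2(P\|Q)=\mathbf E_Q[(dP/dQ)^2]-1$. This quantity does not increase when the same random map is applied to both laws. By Cauchy–Schwarz, every event $F$ satisfies
$$|P(F)-Q(F)|\le\sqrt{\chi^2(P\|Q)\,Q(F)}.\tag{1}$$

### 2.2 Games with Bandit Feedback

A game consists of mean payoffs $u_i:[m]^n\to[0,1]$ for $i\in[n]$, extended to mixed strategies by expectation. A player with fewer than $m$ actions duplicates some of them.

Playing a profile $\mathbf a$ produces a fresh random vector in $[0,1]^n$. Its law depends only on $\mathbf a$, and its mean is $(u_i(\mathbf a))_i$. Its coordinates may be correlated.

A distribution $\mu$ on profiles is an $\varepsilon$-CCE if
$$\mathbf E_{\mathbf a\sim\mu}[u_i(b,\mathbf a_{-i})-u_i(\mathbf a)]\le\varepsilon\qquad\text{for all }i\in[n],\ b\in[m].$$
An *$(\varepsilon,\delta)$-PAC algorithm* with budget $T$ adaptively plays at most $T$ profiles and sees the entire payoff vectors. In every game, it must output an $\varepsilon$-CCE with probability at least $1-\delta$.

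In *uncoupled dynamics*, each player knows $n,m,T,\varepsilon,\delta$, uses private randomness, and sees only her own actions and realized payoffs. If $\mathbf a^1,\dots,\mathbf a^T$ are played, the regret of player $i$ is
$$\mathrm{Reg}_i(T)=\max_{b\in[m]}\sum_{s=1}^T\big(u_i(b,\mathbf a^s_{-i})-u_i(\mathbf a^s)\big).$$
The empirical distribution of play is an $\varepsilon$-CCE exactly when $\max_i\mathrm{Reg}_i(T)\le\varepsilon T$. The *minimax self-play regret* is the infimum of those $x$ for which some uncoupled dynamics guarantee $\max_i\mathrm{Reg}_i(T)\le x$ with probability $1-\delta$ in every game.

**Lemma 4** ([ACFS02]; see [BC12, Chapter 3])**.** *Given $T$ and $\delta$, Exp3.P has regret $O(\sqrt{mT\log(m/\delta)})$ with probability at least $1-\delta$ against any adaptive adversary choosing gain vectors in $[0,1]^m$.*

## 3 The Upper Bound

### 3.1 The Algorithm

Let $C_0$ be a sufficiently large universal constant, and set
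$$\Lambda=\left\lceil\frac{C_0n\log m}{\varepsilon\delta}\right\rceil,\qquad L=32\log\Lambda,\qquad R=\Lambda^4,\qquad B=\left\lfloor\frac T{2R}\right\rfloor,$$
$$z_0=\frac{400L}\varepsilon,\qquad Z=z_0\log m,\qquad\beta=\frac L{\varepsilon R},\qquad c=\frac1{400LR}.$$
Until the proof of Theorem 1 in Section 3.3, we assume
$$m\ge\Lambda^{12},\qquad T\ge330\,mz_0/\varepsilon.\tag{2}$$
Define
$$q(z)=c\min\{z_+,Z\}^2,\qquad\phi(z)=(z+z_0)^2e^{z/Z},\qquad\rho(q)=q(1-q/B)^{B-1}e^{-q}.$$
These choices give
$$q(z)\le\varepsilon,\qquad70\beta\le1,\qquad cz_0=\frac1{\varepsilon R},\qquad\varepsilon BR\ge164\,mz_0,\qquad B\ge\frac mR,\qquad2^{-\Lambda}\le m^{-3}.$$
Also, $q-2q^2\le\rho(q)\le q$ for $q\in[0,1]$.

There are $R$ batches of $B$ *steps*, and each step consists of two rounds. The remaining rounds, fewer than $2R$, are played arbitrarily.

**Algorithm 1** (run by each player). Start with balance $z(b)=z_0$ for every $b\in[m]$. In each batch, do the following.

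**Anchoring.** Put $q_b=q(z(b))$. If $\sum_bq_b>B$, call the batch an *overflow* and replace every $q_b$ by $0$. Draw an anchor $A$ with $\Pr[A=b]$ proportional to $\phi'(z(b))\rho(q_b)$. If all these weights vanish, draw it uniformly.

**Sampling.** Independently in each step, select action $b$ for a test with probability $q_b/B$, and select nothing with the remaining probability. If $b$ is selected, play $b$ and $A$ in uniformly random order. Otherwise play $A$ twice.

**Recording.** After a test of $b$, let $d\in[-1,1]$ be the payoff received with $b$ minus the payoff received with $A$. Create a record $(b,\sigma)$, where $\sigma=+1$ with probability $\frac12+\frac d4$ and $\sigma=-1$ otherwise.

**Masking.** At the end of the batch, add an independent $\mathrm{Poisson}(q_b/2)$ number of dummy records $(b,\sigma)$ for each action $b$ and each sign $\sigma$.

**Updating.** If $b$ has exactly one record in this batch, real or dummy, let $S(b)$ be its sign. Otherwise let $S(b)=0$. Set
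$$z(b)\leftarrow z(b)+S(b)+70\beta\qquad\text{for all }b.$$
Finally, *refill* the anchor by setting $z(A)\leftarrow\max\{z(A),z_0\}$.

Balances always exceed $-1$, because an action with nonpositive balance has no records.

### 3.2 Analysis

Fix a player $i$. Let $z_t(b)$ be her balances at the start of batch $t$, and let $A_t$, $q_{t,b}$ and $S_t(b)$ be her other quantities in that batch.

Condition on the past and on the anchors of all players. Each round of the batch then has the same product law $p^t=\prod_jp^t_j$. Define the advantage of $b$ over the anchor by
$$r_t(b)=u_i(b,p^t_{-i})-u_i(A_t,p^t_{-i}).$$
A real sign for $b$ has mean $r_t(b)/2$, and dummy signs are symmetric. Moreover, $\rho(q_{t,b})$ is the probability that $b$ has one real record and no dummy record. Under this conditioning, therefore,
$$\mathbf E[S_t(b)]=\tfrac12\rho(q_{t,b})\,r_t(b),\qquad\mathbf E[S_t(b)^2]\le2q_{t,b}.\tag{3}$$
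The regret against an action $a$ splits into an advantage over the anchor and a cost of testing:
$$u_i(a,p^t_{-i})-u_i(p^t)=r_t(a)-\frac1{2B}\sum_bq_{t,b}\,r_t(b).\tag{4}$$

#### 3.2.1 The balances

**Lemma 5.** *With probability at least $1-e^{-L}$, for all $t\le R+1$ we have $\sum_bq(z_t(b))\le B/2$ and $\max_bz_t(b)\le2Z\log m$.*

*Proof.* Let $\Phi_t=\sum_b\phi(z_t(b))$ and
$$g(z)=\frac{\phi'(z)}{\phi(z)}=\frac2{z+z_0}+\frac1Z.$$
For $z>-1$ we have $g(z)\le4/z_0$, $g(z)^2q(z)\le9c$ and $\phi(z)\ge z_0^2/2$. Also $\phi(z_0)\le11z_0^2$. Since $\log\phi$ is concave, $\phi(z+x)\le\phi(z)e^{g(z)x}$.

Write $g_b=g(z_t(b))$ and define
$$X=\sum_b\frac{\phi(z_t(b))}{\Phi_t}\big(g_bS_t(b)+g_b^2S_t(b)^2\big).$$
The allowance $70\beta$ contributes a factor of at most $e^{280\beta/z_0}=e^{0.7/R}$ to the potential. The refill contributes a factor of at most $1+22/m\le e^{0.075/R}$. Hence
$$\Phi_{t+1}\le e^{0.775/R}(1+X)\,\Phi_t.$$

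Now take expectations given only the earlier batches. The anchor $A_t$ is independent of $p^t_{-i}$, and its distribution makes
$$\sum_b\phi'(z_t(b))\,\rho(q_{t,b})\,r_t(b)$$
have mean zero. By (3), the linear part of $X$ has mean zero, so $\mathbf EX\le18c$. Jensen's inequality gives $\mathbf EX^2\le72c$. Since $|X|\le8/z_0\le1/L$,
$$\mathbf Ee^{LX}\le1+18cL+72cL^2\le e^{0.225L/R}.$$

Thus $\Phi_t^Le^{-Lt/R}$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$ we have $\Phi_t\le e^2\Phi_1\le82mz_0^2$ for all $t$. On this event,
$$\sum_bq(z_t(b))\le c\,\Phi_t\le\frac{82mz_0}{\varepsilon R}\le\frac B2,\qquad z_t(b)\le Z\log(82m)\le2Z\log m.\qquad\blacksquare$$

Let $\mathcal E$ be the event that the conclusion of Lemma 5 holds for all players. No overflow occurs on $\mathcal E$.

Testing is cheap because an action can lose little more than it has been given.

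**Lemma 6.** *With probability at least $1-1/\Lambda$, we have $-\frac1{2B}\sum_{t,b}q_{t,b}\,r_t(b)\le3\varepsilon R$.*

*Proof.* Final balances exceed $-1$. Each action receives a total allowance $70\beta R\le z_0$, and each of the $R\le m$ refills is at most $z_0+1$. Therefore, on every run,
$$\sum_{t,b}S_t(b)\ge-5mz_0\ge-\varepsilon BR.$$

The number of records in a batch is at most $B$ plus a Poisson variable of mean at most $B$. So the conditional second moment of $\sum_bS_t(b)$ is at most $5B^2$. Apply Chebyshev's inequality to the martingale given by (3). Except with probability $5/(\varepsilon^2R)\le1/\Lambda$,
$$\tfrac12\sum_{t,b}\rho(q_{t,b})\,r_t(b)\ge-2\varepsilon BR.$$
Finally, $\sum_b|q_{t,b}-\rho(q_{t,b})|\le2\varepsilon B$ in every batch. Hence $\sum_{t,b}q_{t,b}\,r_t(b)\ge-6\varepsilon BR$. $\blacksquare$

The next lemma says that a large advantage forces a large balance. We state it abstractly because it will be used under two different laws.

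**Lemma 7.** *Consider an adapted process that runs until a stopping time at most $R$, with $z_1\ge z_0$ and $z_{t+1}\ge z_t+S_t+70\beta$. Suppose that $r_t\in[-1,1]$ is revealed before $S_t\in\{-1,0,1\}$, and that conditionally on everything revealed before $S_t$,*
$$\mathbf ES_t=\tfrac12\rho(q(z_t))\,r_t,\qquad\mathbf ES_t^2\le2q(z_t).$$
*Then, with probability at least $1-e^{-L}$, there is no $t$ for which both $\sum_{s\le t}r_s>18\varepsilon R$ and $z_{t+1}\le2Z\log m$.*

*Proof.* Define the increasing function
$$h(z)=\int_{z_0}^z\frac{dy}{q(y)+\beta}.$$
Fix $t$, and put $q=q(z_t)$, $D=q+\beta$ and $\theta=2\varepsilon+\beta/(2D)\le3/4$.

The function $\sqrt{q(\cdot)}$ is $\sqrt c$-Lipschitz. So for $|y-z_t|\le2$,
$$|q(y)-q|\le4\sqrt{cq}+4c\le\varepsilon q+8c/\varepsilon\le\varepsilon q+\beta/4\le D/2.$$
This implies $|h'(y)-1/D|\le\theta/D$. Integrating first over the move $S_t$ and then over the allowance gives
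$$h(z_{t+1})-h(z_t)\ge\frac{S_t-\theta|S_t|}D+\frac{17.5\beta}D.$$

Let $W=-\beta(S_t-\theta|S_t|)/D$, so that $|W|\le2$. Using $0\le D-\rho(q)\le\beta+2\varepsilon q$, we obtain
$$\mathbf EW\le\beta\left(-\frac{r_t}2+5\varepsilon+\frac{1.5\beta}D\right),\qquad\mathbf EW^2\le\frac{8\beta^2}D.$$
Since $e^w\le1+w+2w^2$ for $w\le2$, the allowance cancels both terms containing $\beta^2/D$:
$$\mathbf E\,e^{-\beta(h(z_{t+1})-h(z_t))}\le e^{\beta(5\varepsilon-r_t/2)}.$$

We have $h(z_1)\ge0$ and $L/\beta=\varepsilon R$. By Ville's inequality, with probability at least $1-e^{-L}$,
$$\tfrac12\sum_{s\le t}r_s\le h(z_{t+1})+6\varepsilon R\qquad\text{for all }t.$$
The claim follows because
$$h(2Z\log m)\le\frac1{cz_0}+\frac{2Z\log m}{cZ^2}=3\varepsilon R.\qquad\blacksquare$$

#### 3.2.2 Comparison with the shadow run

We cannot take a union bound over Lemma 7, because $m$ may be much larger than $e^L$. This subsection shows that the rest of the system carries very little information about one action. We start with a second-moment bound for mixtures, in the style of [IS03].

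**Lemma 8.** *Let $N$ be a finite vector of independent Poisson variables with positive means $\lambda_x$. Let $V$ be a bounded random vector of nonnegative integers, independent of $N$, and let $V'$ be an independent copy of $V$. Then*
$$1+\chi^2(N+V\,\|\,N)\le\mathbf E\prod_x(1+V_x/\lambda_x)^{V'_x}.$$

*Proof.* Write $(y)_k$ for the falling factorial. The density of $N+v$ with respect to $N$ is $f_v(y)=\prod_x(y_x)_{v_x}/\lambda_x^{v_x}$. The left side therefore equals
$$\mathbf E[f_V(N)f_{V'}(N)]=\mathbf E[f_{V'}(N+V)].$$
By Vandermonde's identity,
$$\mathbf E(N_x+v)_k=\sum_j\binom kj\lambda_x^{k-j}(v)_j\le(\lambda_x+v)^k.$$
Apply this to each coordinate. $\blacksquare$

Now fix a player $i$ and an action $a$. Call a player–action pair *visible* if it differs from $(i,a)$.

For the analysis, *halt* the run before a batch if, for some player, the sum of $q(z)$ over her visible actions exceeds $B/2$. No overflow occurs before halting, since $q(z)\le1$. On $\mathcal E$, the run is never halted.

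We generate the choices of player $i$ in the following equivalent way.

- Draw a *candidate* by applying the anchoring rule to $[m]\setminus\{a\}$. Toss a coin whose probability of heads is the probability that $a$ is the anchor. On heads, $a$ replaces the candidate.
- Declare each step *special* with probability $1/B$, and *ordinary* otherwise. In a special step, test $a$ with probability $q_a$ and otherwise test nothing. In an ordinary step, test each $b\ne a$ with probability $q_b/(B-1)$.

Batch $t$ is then described by three objects, revealed in this order.

1. The tuple $\mathbf A_t$ consists of the candidate and the anchors of the other players.
2. The *hidden data* $X_t$ consist of the coin, the set of special steps, the outcome of each special step for $(i,a)$ (no test, $+1$ or $-1$), and the dummy counts of $(i,a)$.
3. The *visible counts* $Y_t$ give the total number of records of each sign for each visible pair.

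The action $a$ *dies* in the first batch in which the coin shows heads or more than $\Lambda$ steps are special. In one batch, the latter has probability at most $1/(\Lambda+1)!\le2^{-\Lambda}$.

We define two laws, $P_a$ and $Q_a$, on sequences $(\mathbf A_t,X_t,Y_t)_t$. Under both, the entries of $\mathbf A_t$ serve as the anchors whatever the coin shows. The objects $\mathbf A_t$ and $X_t$ are generated as above, the balances follow the updating rule, and the halting rule applies. The laws differ only in $Y_t$.

- Under the *shadow law* $Q_a$, the counts $Y_t$ come from the visible dummy records and $B-\Lambda$ fresh ordinary steps, independently of $X_t$.
- Under $P_a$, the counts $Y_t$ have their true conditional law if $a$ is still alive after $X_t$ is drawn. Otherwise they are drawn as under $Q_a$.

Two properties follow from the construction.

**(P1)** The true run can be coupled with $P_a$ so that they agree until $a$ dies or the run is halted, and these happen at the same time in both.

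**(P2)** Under $Q_a$, the *visible path* $(\mathbf A_t,Y_t)_t$ is generated without reference to the hidden data. It determines the halting time, the strategies $p^t_{-i}$ and the advantages $r_t(a)$. Conditionally on the entire visible path, the balance of $a$ therefore satisfies the hypotheses of Lemma 7.

**Lemma 9.** $\chi^2(P_a\|Q_a)\le\Lambda^{11}/m$.

*Proof.* Condition on the earlier batches, on $\mathbf A_t$ and on $X_t$. If $a$ is dead, the two conditional laws of $Y_t$ coincide. So suppose that $a$ is alive, with $k\le\Lambda$ special steps. The steps remain independent under this conditioning.

Under $P_a$, the vector $Y_t$ is the sum of three independent parts:

- the visible dummy counts $N$;
- the records of $B-\Lambda$ ordinary steps;
- the visible records $V$ of the $k$ special steps and the other $\Lambda-k$ ordinary steps.

Under $Q_a$, it is the sum of the first two. By data processing, it suffices to bound $\chi^2(N+V\|N)$. Pairs with test rate zero have no records and can be omitted.

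We apply Lemma 8. Fix $V$, and let $V_j(b)$ count its records for action $b$ of player $j$. Then $\sum_bV_j(b)\le\Lambda$. Let $q_{j,b}$ denote the current test rates.

The product in Lemma 8 factors over the $\Lambda$ independent steps that make up $V'$. The factor of one step is at most
$$G=\prod_j\left(1+\frac{2V_j(b_j)}{q_{j,b_j}}\right)\ge1,$$
where $j$ ranges over the players who test a visible action $b_j$ in that step. Note that $G$ depends only on the selections, and not on the payoffs or signs.

Before we condition on a hidden sign, the players select independently, and each visible $(j,b)$ is selected with probability at most $q_{j,b}/(B-1)$. Hence
$$\mathbf E[G-1]\le\left(1+\frac{2\Lambda}{B-1}\right)^n-1\le\frac{8n\Lambda}B.$$
Given all selections, each value of a hidden sign has probability in $[\frac14,\frac34]$. Conditioning on that sign therefore increases the expectation of the nonnegative variable $G-1$ by a factor of at most $3$. Consequently,
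$$1+\chi^2(N+V\|N)\le(1+24n\Lambda/B)^\Lambda\le e^{24n\Lambda^2/B}.$$

The density $dP_a/dQ_a$ is the product of these conditional densities over the batches. Iterating conditional expectations and using $B\ge m/R$,
$$1+\chi^2(P_a\|Q_a)\le e^{24n\Lambda^2R/B}\le e^{24n\Lambda^{10}/m}\le1+\Lambda^{11}/m.\qquad\blacksquare$$

#### 3.2.3 The best action that has not been an anchor

Consider the actions of player $i$ that were not anchors in batches $1,\dots,t$. Her *leader at time $t$* is the one that maximizes $\sum_{s\le t}u_i(b,p^s_{-i})$, with ties broken by index. It also maximizes $\sum_{s\le t}r_s(b)$ among these actions.

**Lemma 10.** *Fix $i$ and $t\le R$. The probability that $\mathcal E$ holds and the leader $a$ at time $t$ has $\sum_{s\le t}r_s(a)>18\varepsilon R$ is at most $5\Lambda^{-5}$.*

*Proof.* For each $a$, let $F_a$ be the following event: batch $t$ is completed without halting, and $a$ ranks above every $b\ne a$ that was not a candidate in batches $1,\dots,t$. The ranking is the one that defines the leader. This event is determined by the visible path.

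Let $F_a^*\subseteq F_a$ be the event that, in addition, $\sum_{s\le t}r_s(a)>18\varepsilon R$ and $z_{t+1}(a)\le2Z\log m$. By (P2) and Lemma 7,
$$Q_a(F_a^*)\le e^{-L}Q_a(F_a).\tag{5}$$

By (P1), $P_a(F_a)$ is at most the probability, in the true run, that $a$ is the leader at time $t$ or dies. There is one leader and there are at most $R$ anchors. Thus
$$\sum_aP_a(F_a)\le1+R+mR2^{-\Lambda}\le R+2.$$

Put $\kappa=\Lambda^{11}/m$. By (1) and Lemma 9,
$$Q_a(F_a)-P_a(F_a)\le\sqrt{\kappa\,Q_a(F_a)}\le\tfrac12\kappa+\tfrac12Q_a(F_a).$$
Summing over $a$ gives
$$\sum_aQ_a(F_a)\le2(R+2)+m\kappa\le2\Lambda^{11}.\tag{6}$$

Now apply (1) in the other direction, followed by Cauchy–Schwarz, (5) and (6):
$$\sum_aP_a(F_a^*)\le\sum_aQ_a(F_a^*)+\sqrt{m\kappa\sum_aQ_a(F_a^*)}\le4\Lambda^{11}e^{-L/2}=4\Lambda^{-5}.$$

Suppose that the event in the lemma occurs with leader $a$. Then $a$ has not been an anchor by time $t$, and the run is not halted. Under the coupling (P1), either $F_a^*$ occurs or some batch has more than $\Lambda$ special steps. The total probability is at most $4\Lambda^{-5}+mR2^{-\Lambda}\le5\Lambda^{-5}$. $\blacksquare$

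### 3.3 The Regret of the Dynamics

**Lemma 11.** *Assume (2), and let all players run Algorithm 1. With probability at least $1-\delta$, every player has regret at most $41\varepsilon T$.*

*Proof.* We exclude the following events, for every player.

1. The conclusion of Lemma 5 or Lemma 6 fails.
2. The event of Lemma 10 occurs for some $t\le R$.
3. For some $\tau<R$, the conclusion of Lemma 7 fails for the action $A_\tau$, started at batch $\tau+1$ and stopped at the first overflow.

In the third item, Lemma 7 applies conditionally on the first $\tau$ batches, because the refill gives $z_{\tau+1}(A_\tau)\ge z_0$. The excluded events have total probability at most
$$n\left(e^{-L}+\Lambda^{-1}+5R\Lambda^{-5}+Re^{-L}\right)\le8n/\Lambda.$$

Outside them, fix a player $i$ and an action $a$. If $a$ is never an anchor, then $\sum_tr_t(a)$ is at most the corresponding sum for the final leader, which is at most $18\varepsilon R$.

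Otherwise, let $\tau$ be the first batch in which $a$ is the anchor. The batches before $\tau$ contribute at most $18\varepsilon R$, by comparison with the leader at time $\tau-1$. Batch $\tau$ contributes zero. The later batches contribute at most $18\varepsilon R$, by item 3 and the balance bound in Lemma 5.

In both cases, (4) and Lemma 6 give
$$\sum_{t=1}^R\big(u_i(a,p^t_{-i})-u_i(p^t)\big)\le39\varepsilon R.$$

The realized regret against $a$ in one step lies in $[-2,2]$. Its conditional mean is twice the summand above. By the Azuma–Hoeffding inequality, the total over all steps exceeds the sum of these means by more than $\varepsilon T$ with probability at most $e^{-\varepsilon^2T/4}\le e^{-m}$. The leftover rounds add at most $2R\le\varepsilon T$.

All regrets are therefore at most $41\varepsilon T$, except with probability $8n/\Lambda+nme^{-m}\le\delta$. $\blacksquare$

*Proof of Theorem 1.* Replacing $\varepsilon$ by $\varepsilon/41$ changes $H(\varepsilon)$ by at most a constant factor. It therefore suffices to obtain regret $41\varepsilon T$.

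If $m\ge\Lambda^{12}$, then $H(\varepsilon)=\log(n\log m/(\varepsilon\delta))$ and $L=O(H(\varepsilon))$. So (2) holds when $C$ is large enough, and Lemma 11 applies.

If $m<\Lambda^{12}$, then $\log(nm/\delta)=O(H(\varepsilon))$, whichever term attains the minimum in $H$. Let every player run Exp3.P with confidence parameter $\delta/(2n)$. To apply Lemma 4 to player $i$, imagine that a payoff vector is drawn for each profile $(b,\mathbf a_{-i})$ before she acts. By Azuma's inequality, passing from realized to mean payoffs costs $O(\sqrt{T\log(nm/\delta)})$ for all players and actions, except with probability $\delta/2$. All regrets are then $O(\sqrt{mT\log(nm/\delta)})$, which is at most $\varepsilon T$ for large $C$. $\blacksquare$

## 4 Lower Bounds for Finding a CCE

We fix an $(\varepsilon,\delta)$-PAC algorithm with budget $T$ and draw the game from a prior. By averaging, we may assume that the algorithm is deterministic and succeeds with probability at least $1-\delta$ under that prior. For $0<\Delta\le1/4$, we use
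$$D_{\mathrm{KL}}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\Delta)\big)=-\tfrac12\log(1-4\Delta^2)\le4\Delta^2.\tag{7}$$

### 4.1 Independent Players

**Lemma 12.** $T\ge\dfrac m{72\varepsilon^2}\log\dfrac n{8\delta}$.

*Proof.* Let $\Delta=3\varepsilon$, and draw $\theta_1,\dots,\theta_n\in[m]$ independently and uniformly. Player $i$ receives an independent Bernoulli payoff with mean $\frac12+\Delta\mathbf 1[a_i=\theta_i]$. In an $\varepsilon$-CCE she plays $\theta_i$ with probability at least $2/3$. A successful output therefore reveals every $\theta_i$.

First consider one such bandit problem with $T$ pulls, and let $p$ be its optimal Bayes error. Run the optimal strategy. Compare the true joint law of $\theta$ and the history with the law in which $\theta$ is uniform but all arms are fair.

By (7), the KL divergence of the fair law from the true law is at most $4\Delta^2T/m$. The guess is wrong with probability $1-1/m\ge1/2$ under the fair law, and with probability $p$ under the true law. Data processing gives $\frac12\log(1/p)-\log2\le4\Delta^2T/m$, that is,
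$$p\ge\tfrac14e^{-8\Delta^2T/m}.$$

For a single problem, let $v_t(h)$ be the optimal probability of a correct final guess after a history $h$ of length $t$. In the $n$-player game, the $\theta_i$ remain independent given the joint history, and the posterior of $\theta_i$ depends only on the history $h_{i,t}$ of player $i$. The next payoffs are thus conditionally independent, so $\prod_iv_t(h_{i,t})$ is a supermartingale. Its final value bounds the conditional probability that all guesses are correct.

It follows that $1-\delta\le(1-p)^n$, and hence $np\le2\delta$. Combining the two bounds on $p$ proves the lemma. $\blacksquare$

### 4.2 Two Interacting Players

Let $\Delta=8\varepsilon$ and $k=\lfloor\max\{\log_2m,\min\{m,1/\Delta\}\}\rfloor$.

**Lemma 13.** *If $k$ exceeds a sufficiently large universal constant, then $T\ge\dfrac{m\log k}{3200\Delta^2}$.*

*Proof.* **The game.** Let $w=\lfloor k/8\rfloor$. We first build a matrix $U\in[0,1]^{m\times k}$ with two properties: every row sums to $w\Delta$, and for every $w$-element set $I\subseteq[k]$, some mixture of rows equals $\Delta\mathbf 1_I$.

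- If $2^k\le m$, use the vectors $\Delta\mathbf 1_I$ themselves as rows.
- Otherwise $k\le\min\{m,1/\Delta\}$. Use the rows $w\Delta\mathbf 1_{\{g\}}$ for $g\in[k]$.

In either case, repeat rows until there are $m$.

Form $k$ groups of $s=\lfloor m/k\rfloor$ actions of player 2, so that $ks\ge m/2$. Put each group into a set $J$ independently with probability $1/16$. In each group of $J$, mark one uniformly random action.

When player 1 plays $a$ and player 2 plays $b$ in group $g$, player 1 receives $(U_{a,g}+\xi)/2$. Here $\xi\sim\mathrm{Ber}(\frac12-\Delta)$ if $b$ is marked, and $\xi\sim\mathrm{Ber}(\frac12)$ otherwise. Against an action outside all groups, player 1 receives $1$. Player 2 receives one minus the payoff of player 1. All other players receive $0$ and affect nobody.

**A CCE locates $J$.** Let $x$ be the marginal of player 1 in the output, and put
$$\hat J=\{g:(x^\top U)_g\ge\Delta/2\}.$$
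The row sums give $|\hat J|\le2w\le k/4$.

Suppose that $|J|\le w$ and that the output is an $\varepsilon$-CCE. Player 1 has a mixture guaranteeing $1/4$, so her CCE payoff is at least $1/4-\varepsilon$. The constraint of player 2 then gives $u_1(x,b)\ge1/4-2\varepsilon$ for every $b$. For a marked $b$ in group $g$, this says $(x^\top U)_g\ge\Delta-4\varepsilon=\Delta/2$. Thus $J\subseteq\hat J$.

For large $k$ we have $\Pr[|J|>w]\le0.1$. Therefore
$$\Pr[J\subseteq\hat J]\ge0.85.\tag{8}$$

**Few samples cannot locate $J$.** Suppose that $T\le ks\log k/(1600\Delta^2)$. Let $\ell_b$ be the likelihood ratio, marked against unmarked, of the bits $\xi$ observed at action $b$. Let $\bar\ell_g$ be its average over group $g$, and let $T_g$ be the number of rounds spent in that group.

By Jensen's inequality and (7),
$$\mathbf E[-\log\bar\ell_g\mid g\notin J]\le\frac{4\Delta^2}s\,\mathbf E[T_g\mid g\notin J].$$
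Also $\mathbf E[(\log\bar\ell_g)_+\mid g\notin J]\le\mathbf E[\bar\ell_g\mid g\notin J]=1$. Adding these bounds and summing over groups,
$$\mathbf E\sum_{g\notin J}(-\log\bar\ell_g)_+\le k+\frac{4\Delta^2T}s\le k+\frac{k\log k}{400}.$$

Call $g$ *cleared* if $\bar\ell_g<k^{-1/2}$. For large $k$, the expected number of cleared groups outside $J$ is at most $k/100$. By Markov's inequality and the bound on $|J|$, with probability at least $0.8$ at most $k/4$ groups are cleared in total.

Fix a transcript with this property. At least $k/2$ groups are neither cleared nor in $\hat J$. Under the posterior, the groups are independent, and the odds of $g\in J$ are $\bar\ell_g/15$. Hence, for large $k$,
$$\Pr[J\subseteq\hat J\mid\text{transcript}]\le\left(1+\frac1{15\sqrt k}\right)^{-k/2}\le0.1.$$
This gives $\Pr[J\subseteq\hat J]\le0.3$, contradicting (8). $\blacksquare$

*Proof of Theorem 2.* Since $n/\delta\ge40$, Lemma 12 gives $T=\Omega(m\varepsilon^{-2}\log(n/\delta))$. If $k$ is bounded by the constant in Lemma 13, then $m$ is bounded too, and this already proves the theorem.

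Otherwise,
$$\log\min\{m,(\log m)/\varepsilon\}\le\log\log m+\log\min\{m,1/\varepsilon\}=O(\log k).$$
The theorem follows by averaging the bounds of Lemmas 12 and 13. $\blacksquare$

## 5 Regret Bounds for Self-Play

*Proof of Theorem 3.* Write $H_T=H(\sqrt{m/T})$. Note that $H_T\ge1$ and that $H$ is nonincreasing.

For the upper bound, take $\varepsilon=\sqrt{CmH_T/T}$, where $C\ge1$ is the constant of Theorem 1. Then $H(\varepsilon)\le H_T$. If $\varepsilon\le1/32$, Theorem 1 gives regret at most $\varepsilon T$. Otherwise the trivial bound $T$ has the required order.

For the lower bound, take $\varepsilon=\min\{1/32,\ \gamma\sqrt{mH_T/T}\}$, where $\gamma\in(0,1)$ is a constant with $2\gamma^2<c'$. Then
$$H(\varepsilon)\ge H_T-\tfrac12\log H_T\ge H_T/2,$$
so $T<c'mH(\varepsilon)/\varepsilon^2$. Suppose that some dynamics kept all regrets at most $\varepsilon T$ with probability $1-\delta$ in every game. Outputting their empirical distribution of play would give an $(\varepsilon,\delta)$-PAC algorithm with budget $T$. This contradicts Theorem 2. $\blacksquare$
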